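# Which Label Orders Allow Online-to-Batch Conversion of the Confusion Matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner can keep its confusion matrix small by guessing each label from the previous ones. We ask how unpredictable the labels must be for a small online confusion to yield a good classifier. The answer is that every *pair* of classes must be plausible at the same time, in a positive fraction of the rounds. If $\omega$ is the smallest pairwise overlap, the hypotheses of any learner can be converted into one classifier at the cost of a factor $1/\omega$ in the operator norm of the confusion matrix. This factor is optimal for every order that treats the classes symmetrically, and asymptotically optimal, at fixed $\omega$, for every order with many classes. Averaging the hypotheses, with any weights, requires *all* classes to be plausible at once, and can be infinitely worse. We also determine, up to constants, the best factor attainable by reordering a sorted stream through a bounded buffer.

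## 1 Introduction

Online-to-batch conversion turns the hypotheses of an online learner into a single predictor, whose risk is bounded by the online performance [2]. Ralaivola [10] brought this idea to multiclass problems in which performance is the norm of the confusion matrix. That matrix does not depend on the class priors, so it is natural to fix the label sequence and let only the inputs be random. Theorem 2 of [10] states that the average hypothesis then inherits the online guarantee, whatever the sequence.

Example 1 below shows that this fails for sorted labels. The underlying difficulty is known from stream evaluation, where classifiers that ignore their input can reach high online accuracy [7, 11]. It raises a question that, as far as we know, has not been studied: *which label orders allow a conversion, and what is the best conversion for them?*

**Contributions.** We characterize the orders that allow a conversion, among those with limiting statistics. We compute the optimal factor, and the optimal factor for averaging. We give an explicit voting rule, `COVO` (for COnfusion VOte), that comes within $\sqrt2$ of $1/\omega$ without knowing the order. Finally, we find how much memory repairs a predictable stream. For round-robin labels over $Q$ classes, a bounded factor takes $\Theta(Q)$ slots with voting and $\Theta(Q\log Q)$ slots with averaging.

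Earlier conversions for dependent data assume mixing and a stable learner [1], or pay an additive discrepancy [8]. Ours apply to every learner, and their additive terms vanish. The two overlaps that we use are versions of the coefficients of Dobrushin [5] and Doeblin (see [9]).

The closest mathematical result comes from information security. Chatzikokolakis et al. [3] show that Dobrushin's coefficient gives the largest factor by which side information can reduce a Bayes error *rate*. Lemma 3 extends this to rank-one misclassification costs, which is what the operator norm requires.

**Outline of the paper.** Section 2 defines the conversion problem. Section 3 gives the optimal factors and the voting rule. Section 4 studies buffers, with proofs in the appendix.

## 2 Problem and Motivation

### 2.1 Notation

The classes are $\mathcal Y=\{1,\dots,Q\}$. A *label order* specifies, for each horizon $T$, the law of a sequence $Y_1,\dots,Y_T$. We write
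$$\pi_t(p)\doteq\mathbb P(Y_t=p\mid Y_1,\dots,Y_{t-1}).$$
Given the labels, the inputs $X_t$ are independent, with $X_t\sim D_{Y_t}$. Class $p$ occurs $T_p$ times. We set $n\doteq\min_pT_p$, and all bounds are understood on the event $n\ge1$.

A classifier $h$ maps each input $x$ to a probability vector $(h(q|x))_q$. Its confusion matrix has zero diagonal, and $\mathcal C(h)_{pq}\doteq\mathsf E_{X\sim D_p}h(q|X)$ for $p\ne q$. An online learner outputs $h_{t-1}$ after seeing $t-1$ examples. As in [10], its *online confusion risk* is
$$\mathcal C_{pq}\doteq\frac1{T_p}\sum_{t:Y_t=p}\mathcal C(h_{t-1})_{pq}.$$
By Theorem 1 of [10], with probability $1-\delta$ this matrix is within $O(Q\sqrt{\log(Q/\delta)/n})$, in operator norm, of the confusion matrix observed during learning. We therefore work with $\mathcal C$.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest row sum, which is the error rate of the worst class. Both are monotone on nonnegative matrices. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

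### 2.2 From Predictable Labels to Overlaps

*Example* 1 (Sorted labels). Take two classes, a single possible input, and $n$ labels $1$ followed by $n$ labels $2$. A learner that starts with $1$ and then repeats the last label makes one mistake, so its observed confusion has norm $1/n$. Yet every classifier has $\|\mathcal C(h)\|\ge1/2$.

The loss $h(q|x)$ is bounded and linear, so this contradicts Theorem 2 of [10] for large $n$. Convexity does not suffice there because different rows of $\mathcal C$ average over different rounds.

**Definition 1** (Overlaps). For $p\neq q$, let
$$\omega_T(p,q)\doteq\sum_t\min\Big(\frac{\pi_t(p)}{T_p},\frac{\pi_t(q)}{T_q}\Big),\qquad \omega_T\doteq\min_{p\ne q}\omega_T(p,q),\qquad \alpha_T\doteq\sum_t\min_p\frac{\pi_t(p)}{T_p}.$$

Our finite-sample bounds hold for every order. To speak of optimal factors we need limits. An order is *regular* if the empirical law of $\pi_1,\dots,\pi_T$ converges weakly, in probability, to a fixed law $\mu$ whose mean $\rho$ has positive entries. Stationary ergodic sequences that use every class are regular.

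For a regular order, the martingale law of large numbers gives $T_p/T\to\rho_p$ and, for continuous $f$,
$$\frac1{T_p}\sum_{t:Y_t=p}f(\pi_t)\longrightarrow\int f(\pi)\frac{\pi(p)}{\rho_p}\,d\mu\quad\text{in probability.}\tag{1}$$
The overlaps converge in probability to
$$\omega(p,q)\doteq\int\min\Big(\frac{\pi(p)}{\rho_p},\frac{\pi(q)}{\rho_q}\Big)d\mu,\qquad\omega\doteq\min_{p\ne q}\omega(p,q),\qquad\alpha\doteq\int\min_p\frac{\pi(p)}{\rho_p}\,d\mu,$$
and $0\le\alpha\le\omega\le1$. The order is *symmetric* if $\mu$ is invariant under a transitive group of permutations of the classes.

*Example* 2. The following orders are regular and symmetric.

| Order | $\omega$ | $\alpha$ |
|---|---|---|
| I.i.d. uniform labels, or a shuffled balanced sample | $1$ | $1$ |
| Sorted balanced sample, or round-robin | $0$ | $0$ |
| Successive independent uniform permutations of $\mathcal Y$ | $1/2$ | $1/Q$ |
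| Uniform on the labels other than the previous one | $\frac{Q-2}{Q-1}$ | $0$ |

**Definition 2** (Conversion ratio). A *converter* receives $h_0,\dots,h_{T-1}$, the training sequence, and an independent validation sample with at most $T$ examples per class. It returns a classifier $g$. It may depend on the label order, but not on $(D_p)$ or on the learner. It has *ratio* $K$ if, for every $\varepsilon>0$,
$$\sup\ \mathbb P\big(\|\mathcal C(g)\|>K\|\mathcal C\|+\varepsilon\big)\to0\quad\text{as }T\to\infty,$$
where the supremum is over input spaces, distributions and learners.

Let $\kappa$ be the infimum of the achievable ratios, with $\kappa=\infty$ if there are none. Define $\kappa_\infty$ in the same way for $\|\cdot\|_\infty$. A converter is *averaging* if $g$ is always a convex combination of the $h_t$. The weights may depend on everything it receives.

## 3 Optimal Conversions and COVO

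### 3.1 The Pointwise Confusion Matrix

For an input $x$, define the row-stochastic matrix
$$M(x)_{pq}\doteq\frac1{T_p}\sum_{t:Y_t=p}h_{t-1}(q|x).$$
Its $p$th row describes what the learner would have said about $x$ in the rounds of class $p$. A converter can compute it, and
$$\mathcal C_{pq}=\mathsf E_{X\sim D_p}M(X)_{pq}\qquad(p\ne q).\tag{2}$$
We write $M_p(A)$ for $\sum_{q\in A}M(x)_{pq}$. The next two lemmas show that unpredictable labels force the rows of $M(x)$ to overlap.

**Lemma 1.** *Let $f_t\in[0,1]$ depend only on the first $t-1$ examples. Fix a class $p$, $\varepsilon\in(0,1)$ and $k>0$. With probability at least $1-e^{-k}$,*
$$\sum_{t:Y_t=p}f_t\ge(1-\varepsilon)\sum_t\pi_t(p)f_t-k/\varepsilon.$$

*Proof.* Given the first $t-1$ examples, $Y_t$ has law $\pi_t$. For $f\in[0,1]$ we have $e^{-\varepsilon f}\le1-\varepsilon(1-\varepsilon)f$. The partial products of $\exp\big(\varepsilon(1-\varepsilon)\pi_t(p)f_t-\varepsilon\mathbf 1[Y_t=p]f_t\big)$ therefore form a supermartingale. Apply Markov's inequality. $\square$

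**Lemma 2.** *Let $\mathcal S$ be a family of subsets of $\mathcal Y$, let $\varepsilon,\delta\in(0,1)$, and let $k\doteq\log(2|\mathcal S|Q^3/\delta^2)$. Call $x$ good if*
$$M_p(A)+M_q(\mathcal Y\setminus A)\ge(1-\varepsilon)\,\omega_T(p,q)-\frac{2k}{\varepsilon n}\qquad\forall p\ne q,\ \forall A\in\mathcal S.$$
*With probability at least $1-\delta$, $\ \sum_pD_p(\{x\text{ not good}\})\le\delta$.*

*Proof.* Fix $x,p,q,A$ and let $f_t=\sum_{r\in A}h_{t-1}(r|x)$. Apply Lemma 1 to $f_t$ for class $p$, and to $1-f_t$ for class $q$. Dividing by $T_p$ and $T_q$ respectively and adding gives the inequality. So each $x$ fails to be good with probability at most $2|\mathcal S|Q^2e^{-k}$. By Fubini's theorem, the sum in the statement has mean at most $\delta^2$. Apply Markov's inequality. $\square$

On this event, the inputs that are not good contribute at most $\delta$ to either norm of any confusion matrix. We abbreviate
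$$\omega'\doteq(1-\varepsilon)\,\omega_T-\frac{2k}{\varepsilon n}.$$

### 3.2 New Results

**Theorem 1.** *For every regular label order, with $1/0=\infty$:*

1. *$\kappa_\infty=1/\omega$.*
2. *$\kappa=1/\omega$ if the order is symmetric. In general,*
$$\omega\le\frac1\kappa\le\min\Big\{\sqrt Q\,\omega,\ \big(\sqrt\omega+\sqrt2\,Q^{-1/4}\big)^2\Big\}.$$
3. *For both norms, the best ratio of an averaging converter is $1/\alpha$.*

*In particular, a conversion exists if and only if $\omega>0$.*

For successive random permutations of the classes, the optimal ratio is thus $2$, while the best average has ratio $Q$. In the last order of Example 2, no average has a finite ratio, although $\kappa=(Q-1)/(Q-2)$.

The upper bound for the operator norm rests on the following lemma.

**Lemma 3.** *Let $M$ be row-stochastic, with $\sum_r\min(M_{pr},M_{qr})\ge\theta>0$ for all $p\ne q$. For every $v\in\mathbb R_+^Q$ there is a probability vector $g$ such that*
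$$\sum_{q\ne p}g_qv_q\le\frac1\theta\sum_{q\ne p}M_{pq}v_q\qquad\text{for every }p.\tag{3}$$

*Proof.* For a probability vector $a$, put $c_q=\sum_{p\ne q}a_p$. By the minimax theorem, it suffices to prove that, for every $a$,
$$\sum_qv_q\sum_{p\ne q}a_pM_{pq}\ge\theta\min_qv_qc_q.\tag{4}$$
If $a$ is a point mass, the right side is zero. Otherwise every $c_q$ is positive.

Give each class $p$ an independent exponential clock of rate $a_p$, and let $P,P'$ be the first two classes to ring. Let $P_q$ be the first class other than $q$ to ring. Then $P_q\in\{P,P'\}$ for every $q$, and $\mathbb P(P_q=p)=a_p/c_q$ for $p\neq q$. The left side of (4) therefore equals
$$\sum_qv_qc_q\,\mathsf EM_{P_q,q}\ \ge\ \big(\min_qv_qc_q\big)\ \mathsf E\sum_q\min(M_{Pq},M_{P'q})\ \ge\ \theta\min_qv_qc_q.\qquad\square$$

*Remark* 1. For constant $v$, inequality (4) is the bound of [3].

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$ and $k=\log(2^{Q+1}Q^3/\delta^2)$. There is a converter, independent of the label order and using $m$ validation examples per class, such that with probability at least $1-2\delta$, whenever $\omega'>0$,*
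$$\|\mathcal C(g)\|\le\frac{1+\varepsilon}{\omega'}\|\mathcal C\|+\delta+O\left(\sqrt{\frac{Q\log(2/\varepsilon)+\log(1/\delta)}m}\right).$$

*Proof.* Let $\mathcal V$ be the set of vectors of Euclidean norm at most $1+\varepsilon$ whose entries are positive integer multiples of $\varepsilon/\sqrt Q$. Every nonnegative unit vector is dominated entrywise by a member of $\mathcal V$. The integer multipliers sum to at most $2Q/\varepsilon$, so $|\mathcal V|\le(2e/\varepsilon)^Q$.

For $v\in\mathcal V$, let $g^v(\cdot|x)$ be the solution of (3) of least Euclidean norm, where $M=M(x)$ and
$$\theta=\min_{p\ne q}\sum_r\min(M_{pr},M_{qr})=\min_{p\ne q}\ \min_A\big(M_p(A)+M_q(\mathcal Y\setminus A)\big).$$
If $\theta=0$, use the uniform vector. Work on the event of Lemma 2, with $\mathcal S$ the family of all subsets. Good inputs then have $\theta\ge\omega'$.

Given nonnegative unit vectors $u,w$, choose $v\in\mathcal V$ with $v\ge w$. Integrating (3) over the good inputs and using (2),
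$$u^\top\mathcal C(g^v)w\le\frac{u^\top\mathcal Cv}{\omega'}+\delta\le\frac{1+\varepsilon}{\omega'}\|\mathcal C\|+\delta.\tag{5}$$

Consider the following function of three probability vectors $\lambda,a,b$:
$$\sum_{v\in\mathcal V}\lambda_v\sum_{p,q}\mathcal C(g^v)_{pq}\sqrt{a_pb_q}.$$
It is linear in $\lambda$. Since the matrices are nonnegative, it is jointly concave in $(a,b)$, and its maximum over $(a,b)$ is the confusion norm of the mixture $\sum_v\lambda_vg^v$. By (5) and the minimax theorem, some mixture has confusion norm at most the right side of (5).

The converter returns the mixture whose validation confusion matrix has the least norm. Fix $v$ and two unit vectors. By Hoeffding's inequality, the corresponding bilinear form of the validation matrix of $g^v$ exceeds its mean by $z$ with probability at most $e^{-mz^2/2}$. Take a union bound over $\mathcal V$ and over two $1/4$-nets of the sphere, each of size at most $9^Q$. With probability $1-\delta$, every $\mathcal C(g^v)$ is then estimated within the stated $O(\cdot)$ term. By linearity, so is the matrix of every mixture. $\square$

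### 3.3 Conversion with COVO

The converter of Theorem 2 searches an exponentially large family. At the cost of a factor $\sqrt2$, it can be replaced by a closed formula that needs no validation sample. Like the voted perceptron [6], this rule keeps the whole sequence of hypotheses.

**Algorithm 1** `COVO`

---

**Input:** hypotheses $h_0,\dots,h_{T-1}$, labels $Y_1,\dots,Y_T$, test input $x$

1. Compute $M=M(x)$ and $\theta=\min_{p\ne q}(M_{pq}+1-M_{qq})$.
2. For each $q$, set $s_q=\max\{0,\ 1-(1-M_{qq})/\theta\}$. If $\theta=0$, set $s=0$.
3. Return $g(q|x)=s_q+(1-\sum_rs_r)/Q$.

---

Thus class $q$ is favored when the hypotheses used in the rounds of class $q$ nearly all assign $x$ to $q$. The remaining probability is spread uniformly.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$ and $k=\log(2Q^4/\delta^2)$. For every label order, with probability at least $1-\delta$, whenever $\omega'>0$, `COVO` satisfies*
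$$\mathcal C(g)\mathbf 1\le\frac{\mathcal C\mathbf 1}{\omega'}+\delta\mathbf 1\quad\text{entrywise},\qquad\|\mathcal C(g)\|\le\frac{\sqrt2}{\omega'}\|\mathcal C\|+\delta.$$

*Proof.* When $\theta>0$, the definitions give
$$s_q\le M_{pq}/\theta\quad(p\ne q),\qquad1-s_p\le(1-M_{pp})/\theta.\tag{6}$$
If some $s_p$ is positive, then $\sum_{q\ne p}s_q\le(1-M_{pp})/\theta=1-s_p$. So $g(\cdot|x)$ is a probability vector.

Apply Lemma 2 with $\mathcal S$ the singletons. Good inputs have $\theta\ge\omega'$. The second inequality of (6), together with (2), proves the first claim.

For the second claim, put $U=\mathcal C/\omega'$. Let $A$ have zero diagonal and entries $A_{pq}=\mathsf E_{D_p}[s_q;\text{good}]$, and let $d_p=\mathsf E_{D_p}[1-\sum_rs_r;\text{good}]$. By (6),
$$0\le A\le U,\qquad A\mathbf 1+d\le U\mathbf 1.$$
With $J=\mathbf 1\mathbf 1^\top/Q$, the contribution of the good inputs to $\mathcal C(g)$ is entrywise at most
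$$A+d\mathbf 1^\top/Q\le A+(U-A)J=UJ+A(I-J).$$
Since $J$ is an orthogonal projection and $\|A\|\le\|U\|$, this matrix maps a unit vector $v$ to a vector of norm at most $\|U\|\big(\|Jv\|_2+\|(I-J)v\|_2\big)\le\sqrt2\|U\|$. $\square$

*Remark* 2. With $\varepsilon=1/4$, we have $\omega'\ge\omega_T/2$ once $n\ge32k/\omega_T$. At constant overlap, the conversion step thus needs only $O(\log(Q/\delta))$ examples per class.

### 3.4 Proof of Theorem 1

**Upper bounds.** Let $\varepsilon,\delta\to0$ slowly enough that $k/(\varepsilon T)\to0$, and take $m=T$. Then $\omega'\to\omega$ in probability, at a rate that depends only on the order. All the norms are at most $\sqrt Q$. Theorems 2 and 3 therefore give $\kappa\le1/\omega$ and $\kappa_\infty\le1/\omega$.

For averaging, suppose $\alpha>0$ and give $h_{t-1}$ the weight $\alpha_T^{-1}\min_p\pi_t(p)/T_p$. Apply Lemma 1 to $f_t=\mathcal C(h_{t-1})_{pq}$. With probability at least $1-Q^2e^{-k}$, for all $p,q$,
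$$\mathcal C(g)_{pq}\le\frac1{\alpha_T}\sum_t\frac{\pi_t(p)}{T_p}\,\mathcal C(h_{t-1})_{pq}\le\frac{\mathcal C_{pq}+k/(\varepsilon n)}{(1-\varepsilon)\alpha_T}.$$
This gives the ratio $1/\alpha$.

**A common construction.** Fix a pair $p\ne q$. For a continuous function $\phi$ of $\pi$ with values in $(0,1)$, put
$$e_p=\int(1-\phi)\frac{\pi(p)}{\rho_p}\,d\mu,\qquad e_q=\int\phi\,\frac{\pi(q)}{\rho_q}\,d\mu.$$
Both numbers are positive. Taking $\phi$ to be a steep logistic function of $\pi(p)/\rho_p-\pi(q)/\rho_q$ makes $e_p+e_q$ arbitrarily close to $\omega(p,q)$.

In the next three constructions, each class puts some mass on *shared* inputs. It puts the rest on an input of its own, which the learner classifies correctly. The limit of $\mathcal C$ is computed from (1).

**Disjoint pairs.** Suppose that $j$ disjoint pairs have overlap less than $\bar\omega$. For each pair, choose $\phi$ with $e_p+e_q\le\bar\omega$. Let $c$ be the smallest of all the numbers $e_p,e_q$.

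Each pair has one shared input, of mass $c/e_p$ under $D_p$ and $c/e_q$ under $D_q$. There, $h_{t-1}$ predicts $p$ with probability $\phi(\pi_t)$, and $q$ otherwise. The limit of $\mathcal C$ has the entry $c$ at $(p,q)$ and $(q,p)$ for each pair, and zeros elsewhere. Both of its norms equal $c$.

Any classifier $g$ gives $p$ and $q$ total probability at most one at their shared input. Its class error rates $r=\mathcal C(g)\mathbf 1$ thus satisfy $e_pr_p+e_qr_q\ge c$, so $\max(r_p,r_q)\ge c/\bar\omega$. Since $\|\mathcal C(g)\|\ge\|r\|_2/\sqrt Q$,
$$\kappa_\infty\ge\frac1{\bar\omega},\qquad\kappa\ge\frac{\sqrt{j/Q}}{\bar\omega}.\tag{7}$$
Taking $j=1$ proves item 1 and the bound $1/\kappa\le\sqrt Q\,\omega$.

**Symmetric orders.** Let $\Gamma$ be the transitive group, and let $p,q$ attain $\omega$. For each $\gamma\in\Gamma$, create a shared input of mass $b=1/(2|\Gamma|)$ under both $D_{\gamma p}$ and $D_{\gamma q}$. There, the learner predicts $\gamma p$ with probability $\phi(\pi_t\circ\gamma)$, and $\gamma q$ otherwise.

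The limit of $\mathcal C$ is invariant under $\Gamma$. All its row and column sums, and hence its norm, equal $b|\Gamma|(e_p+e_q)/Q$. Any classifier has $\|\mathcal C(g)\|\ge\mathbf 1^\top\mathcal C(g)\mathbf 1/Q\ge b|\Gamma|/Q$. Thus $\kappa\ge1/\omega$.

**Many classes.** Let $p,q$ attain $\omega$, and fix $\eta>0$. For a small $c>0$, use one shared input $x$, of mass $c/(e_p+\eta)$ under $D_p$ and $c\sqrt Q/(e_q+\eta)$ under $D_q$. There, the learner predicts a uniform label with probability $\phi(\pi_t)$, and $q$ otherwise.

The limit of $\mathcal C$ is the sum of three parts:

- a single entry, at most $c$, at $(p,q)$;
- row $q$, of norm at most $c$;
- the uniform part of row $p$, of norm at most $c/(\eta\sqrt Q)$.

The first two parts share no row or column. So the limit has norm at most $c\big(1+1/(\eta\sqrt Q)\big)$.

For any classifier, entry $(p,q)$ and row $q$ give
$$\|\mathcal C(g)\|\ge c\max\Big\{\frac{g(q|x)}{e_p+\eta},\ \frac{1-g(q|x)}{e_q+\eta}\Big\}\ge\frac c{e_p+e_q+2\eta}.$$
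Hence $1/\kappa\le(\omega+2\eta)\big(1+1/(\eta\sqrt Q)\big)$. The infimum over $\eta$ is $(\sqrt\omega+\sqrt2Q^{-1/4})^2$, which completes item 2.

**Averaging.** Fix $\bar\alpha>\alpha$. A steep softmin of the ratios $\pi(p)/\rho_p$ gives positive continuous functions $\phi_p$, summing to one, such that the numbers $e_p=\int\phi_p\,\pi(p)/\rho_p\,d\mu$ sum to at most $\bar\alpha$. Let $c=\min_pe_p$, and let the input equal the label.

On input $p$, the learner predicts $p+1$ (cyclically) with probability $c\,\phi_p(\pi_t)/e_p$, and $p$ otherwise. Then $\mathcal C$ tends to $c$ times a permutation matrix. Every $h_t$, and hence every average $g$, satisfies $\sum_pe_p\,\mathcal C(g)_{p,p+1}=c$. So $\mathcal C(g)$ has an entry of size at least $c/\bar\alpha$. This proves item 3. $\square$

### 3.5 What Remains When the Overlap Vanishes

If $\omega=0$, a learner with vanishing online confusion may still have learned something. Let $G$ be the graph on $\mathcal Y$ whose edges are the pairs with $\omega(p,q)>0$, and let $\chi_f(G)$ be its fractional chromatic number. The *balanced accuracy* of a classifier is the mean of its $Q$ class accuracies.

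**Theorem 4.** *For every regular order, some converter has balanced accuracy at least $\chi_f(G)/Q-o(1)$, in probability, whenever $\|\mathcal C\|\to0$ in probability. No larger value can be guaranteed.*

*Proof.* By linear programming duality, there are weights $z_p\ge0$ of total $\chi_f(G)$ such that each independent set has weight at most one. Let $\gamma$ be the least overlap of an edge, or $1$ if there are no edges. Let $I(x)=\{p:M(x)_{pp}>1-\gamma/3\}$. When $I(x)$ is independent, predict each $p\in I(x)$ with probability at least $z_p$.

Distinct $p,q\in I(x)$ satisfy $M_{pq}+1-M_{qq}<2\gamma/3$. By Lemma 2, $I(x)$ is therefore independent outside a set of vanishing mass. By (2) and Markov's inequality, $D_p(\{x:p\notin I(x)\})\le3(\mathcal C\mathbf 1)_p/\gamma\to0$. So class $p$ has accuracy at least $z_p-o(1)$.

Conversely, take weights $w_I\geq0$ on the independent sets, of total $\chi_f(G)$, with $\sum_{I\ni p}w_I=1$ for each $p$. Let the inputs be these sets, with $D_p(I)=w_I$ for $I\ni p$. On input $I$, the learner predicts a member of $I$ that maximizes $\pi_t$.

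The expected number of rounds with $Y_t=p$ and $\pi_t(q)\ge\pi_t(p)$ is at most $\mathsf E\sum_t\min(\pi_t(p),\pi_t(q))$. This is $o(T)$ for distinct nonadjacent $p,q$, so $\mathcal C\to0$. Yet the class accuracies of any $g$ sum to $\sum_Iw_I\sum_{p\in I}g(p|I)\le\chi_f(G)$. $\square$

## 4 Repairing a Stream with a Buffer

A deterministic order has $\omega=0$, but it can be randomized before it reaches the learner. Consider a stream of repeated *sorted epochs*: $R$ fresh examples of class $1$, then $R$ of class $2$, and so on up to class $Q$. The case $R=1$ is round-robin.

A *scheduler with $B$ slots* holds, at step $t$, those of the first $t+B-1$ examples that it has not yet released. It releases one of them, using only labels and its own randomness. Every example is released exactly once. The horizon ranges over whole numbers of epochs, and we consider schedulers whose output order is regular.

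**Theorem 5.** *Let $Q\ge8$ and $B\ge3$.*

1. *The best ratio attainable by a scheduler is*
$$\kappa\asymp\max\Big(1,\frac{RQ}B\Big)\max\Big(1,\frac QB\Big).$$
2. *The usual shuffle buffer, which releases a uniformly random example, has $\kappa\gtrsim e^{RQ/(8B)}$.*
3. *Every scheduler has $1/\alpha\gtrsim Q^{1/(4(R+B/Q))}$. Some scheduler with $O(Q(R+\log Q))$ slots has $1/\alpha=O(1)$.*

For round-robin labels, a bounded ratio thus takes $\Theta(Q)$ slots with `COVO` and $\Theta(Q\log Q)$ slots with averaging. The shuffle buffer loses an exponential factor where a quadratic one is possible.

The scheduler that attains item 1 holds back a small class-balanced sample and lets everything else through. Class-balanced memories are familiar from continual learning [4], where their contents are replayed. Here the examples are only delayed, so they remain fresh.

## 5 Conclusion

What an online confusion matrix certifies depends on how predictable the labels were. Pairwise overlap decides whether a conversion exists, while common overlap decides whether averaging provides one.

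Two questions remain. First, we have not determined the exact operator-norm ratio of every asymmetric order. The bounds of Theorem 1 agree up to constants for $\omega\ge Q^{-1/2}$, but can differ by a factor $\sqrt Q$ for much smaller overlaps. Second, we do not know whether the factor $\sqrt2$ of `COVO` can be removed for all orders without validation data.

## Appendix

*Proof of Theorem 5.* Call two classes *far* if their cyclic distance is at least $Q/4$. Examples of far classes are more than $L\doteq RQ/8$ positions apart in the stream. The *age* of an example at step $t$ is $t+B-1$ minus its position. Ages in the buffer are nonnegative, and the ages at release sum to $T(B-1)$.

**Item 1, lower bound.** We may assume that the oldest example of the chosen class is released, since this does not change the label sequence. Let $A_t(p)$ be the age of the oldest buffered example of class $p$, or zero if there is none. It is determined by the past labels, so
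$$\mathsf E\sum_t\sum_p\pi_t(p)A_t(p)=T(B-1).$$

If two far classes are both present, one of them, say $p$, has $A_t(p)>L$. Then $\min(\pi_t(p),\pi_t(q))\le\pi_t(p)A_t(p)/L$. If either class is absent, this minimum is zero. At most $\min(B,Q)$ classes are present. Summing over steps and over unordered far pairs, and dividing by $T_p=T/Q$, gives
$$\sum_{\{p,q\}\text{ far}}\omega(p,q)\le\frac{8B\min(B,Q)}R.$$

There are at least $Q/4$ cyclic shifts $j$ for which $p$ and $p+j$ are far. For one of them, at least half of the classes $p$ satisfy
$$\omega(p,p+j)\le\frac{128\,B\min(B,Q)}{RQ^2}.$$
Each of these pairs meets at most two others, so at least $Q/6$ of them are disjoint. Inequality (7) gives $\kappa\gtrsim RQ^2/(B\min(B,Q))$. It also gives $\kappa\gtrsim1$, since all overlaps are at most one.

**Item 1, upper bound.** Put $b=\min(B-1,Q)$ and $j=\min(R,\lfloor(B-1)/b\rfloor)$. In each epoch, choose $b$ classes uniformly at random and hold back $j$ examples of each. Release the other examples in order, and then release the held ones in uniformly random order. This is feasible because $bj\le B-1$. The epochs are i.i.d., so the output is regular.

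Two given classes $p,q$ are both held with probability $b(b-1)/(Q(Q-1))$. In that case, let $N_p,N_q$ count their remaining examples during the final release. While $N_p+N_q>0$,
$$\min(\pi_t(p),\pi_t(q))=\big(\pi_t(p)+\pi_t(q)\big)\frac{\min(N_p,N_q)}{N_p+N_q}.$$
The fraction is at least $1/4$ until $\lceil j/2\rceil$ of these $2j$ examples have been released. So the expected sum of the left side over the epoch is at least $j/8$. Therefore
$$\omega\ge\frac{j\,b(b-1)}{8RQ(Q-1)}\gtrsim\min\Big(1,\frac B{RQ}\Big)\min\Big(1,\frac BQ\Big),$$
and Theorem 1 applies.

**Item 2.** Apart from the last $B$ steps, the class counts in the buffer and the position within the epoch form a finite Markov chain. Releasing the oldest example $B$ times in a row has positive probability and erases the initial counts. So the chain has one recurrent class, and the output is regular.

Of two far classes, at least one has no buffered example of age at most $L$. Hence $\min(\pi_t(p),\pi_t(q))$ is at most the fraction of the buffer made of examples of these two classes that are older than $L$. Each example, other than the first $B$, is released at such an age with probability at most $(1-1/B)^L$. Thus $\omega(p,q)\le2e^{-L/B}$ for all far pairs. Apply (7) to $\lfloor Q/2\rfloor$ disjoint far pairs.

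**Item 3, lower bound.** Let $E=\lceil B/(RQ)\rceil$ and $\ell=3ER+1$. Split time into windows of $ERQ$ steps, and condition on the past at the start of a window. At least $Q/2$ classes have at most $2B/Q\le2ER$ examples in the buffer. Call them *scarce*. A scarce class is released fewer than $\ell$ times in the window.

Generate $Y_t$ as follows. With probability $Q\min_p\pi_t(p)$, use the next term of an i.i.d. uniform sequence. Otherwise, draw from the normalized remainder of $\pi_t$. This preserves the law of the labels, and $\alpha$ is the limiting expected fraction of uniform draws. The number of uniform draws in the window is less than $\tau$, the first index at which some scarce class has appeared $\ell$ times in the uniform sequence.

Let $y=2Q^{-1/\ell}$. We claim that $\alpha\le12y$, which is trivial if $y>1$. Otherwise, embed the uniform sequence in independent Poisson processes of rate one, one for each class.

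A class appears in each of $\ell$ consecutive intervals of length $y$ with probability at least $(y/2)^\ell=1/Q$. So some scarce class does so with probability at least $1-e^{-1/2}>1/3$. Repeating over successive periods of length $\ell y$, Wald's identity gives $\mathsf E\tau\le3Q\ell y$. Hence $\alpha\le3\ell y/(ER)\le12y$. Finally, $\ell\le4ER\le4(R+B/Q)$.

**Item 3, upper bound.** Form groups of $\lceil8\log(2Q)/R\rceil$ consecutive epochs, and release each group in uniformly random order. This takes $O(Q(R+\log Q))$ slots. Each class has $j\ge8\log(2Q)$ examples in a group.

By Hoeffding's inequality for sampling without replacement, with probability at least $1-Qe^{-j/8}\ge1/2$, no class loses half of its examples during the first quarter of the group. Then $Q\min_p\pi_t(p)\ge1/2$ throughout that quarter, so $\alpha\gtrsim1$. $\square$
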